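\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\BT}{\mathbf{T}}
\newcommand{\BV}{\mathbf{V}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\BZ}{\mathbf{Z}}
\newcommand{\BSigma}{\mathbf{\Sigma}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dPr}{d_{\mathrm{Pr}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eig}{eig}

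\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Harmonic Means and the Wishart Law]{How Far Is a Harmonic Mean of Complex Wishart Matrices from a Wishart Matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\BH$ be the harmonic mean of a fixed number $n\geq2$ of i.i.d.\ $P\times P$ complex Gaussian Wishart matrices, each formed from $N$ samples, where $P/N\to\gamma\in(0,1)$. Let $\BS$ be the Wishart matrix obtained from their arithmetic mean by deleting $(n-1)P$ of the $nN$ samples. We prove that the laws of $\BH$ and $\BS$ are mutually contiguous and find their limiting likelihood ratio. Their total variation distance converges to that between $\bigotimes_{k\geq1}\mathrm{N}(0,1+(n-1)q^k)$ and $\bigotimes_{k\geq1}\mathrm{N}(0,1)$, where $q=\gamma/(n-(n-1)\gamma)$. The two matrices can also be coupled so that, with probability as close to one as desired, they agree up to a factor $1+O(1/P)$ in the positive semidefinite order. These results hold for every non-singular population covariance.
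\end{abstract}

\maketitle

\section{Introduction}

Much of the usefulness of the Wishart distribution comes from its stability under averaging. Let $\BX_1,\ldots,\BX_n$ be independent $P\times N$ matrices of standard complex Gaussians, with $P<N$, and let $\BW_i=N^{-1}\BX_i\BX_i^*$. Their arithmetic and harmonic means are
\[
\BA:=\frac1n\sum_{i=1}^n\BW_i,\qquad
\BH:=n\bigg(\sum_{i=1}^n\BW_i^{-1}\bigg)^{-1}.
\]
The first is the sample covariance matrix of all $nN$ columns, so it is again a Wishart matrix. The second involves a convolution of inverse Wishart laws, for which we have no usable density.

Lodhia \cite{L19} showed that when $P/N\to\gamma\in(0,1)$ the spectral measure of $\BH$ converges to the law with density
\begin{equation}
\label{eqn:lodhia}
\frac{n\sqrt{(e_+-x)(x-e_-)}}{2\pi\gamma x}\mathbf{1}_{[e_-,e_+]}(x),\qquad
e_\pm=\bigg(\sqrt{1-\gamma+\frac\gamma n}\pm\sqrt{\frac\gamma n}\bigg)^2,
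\end{equation}
and that $\BH$ can be closer to $\Id$ in operator norm than $\BA$ is. Lodhia, Levin and Levina \cite{LLL22} extended this to real Gaussian entries, studied a spiked model, and computed $\E[\BH\mid\BA]$ for $n=2$.

With the edges written as squares, one recognizes \eqref{eqn:lodhia} as a rescaled Mar\v{c}enko-Pastur law. It is the limiting spectral measure of the matrix $\BS$ obtained from $\BA$ by deleting $(n-1)P$ of the $nN$ columns while keeping the factor $(nN)^{-1}$. To first order, then, taking the harmonic mean has the same effect as discarding data. This raises the question that we answer here:
\begin{quote}
\emph{Given all of its entries, can one tell the harmonic mean $\BH$ from the Wishart matrix $\BS$?}
\end{quote}

For fixed $n\geq 2$ and $\gamma\in(0,1)$, we show that one can do better than guessing, but that no test has vanishing error. Asymptotically, the whole difference between the two laws lies in the traces of Chebyshev polynomials of the inverse matrix. The variance of the $k$th trace is larger for $\BH$ than for $\BS$ by the factor $1+(n-1)q^k$, where $q$ is the limiting aspect ratio of $\BS$. It follows that any property which $\BS$ has with probability tending to one is shared by $\BH$. A coupling at the optimal scale $1/P$ transfers limit laws for eigenvalues as well. This applies to any non-singular population covariance $\BSigma$, a case in which \cite{L19} obtained equations for the limiting spectral measure and a bound in terms of the condition number.

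Here is the idea. By a theorem of Assiotis \cite{A19}, an inverse Wishart matrix is a weighted sum $\sum_jx_jg_jg_j^*$ of Gaussian rank one matrices, with weights given by a Bessel point process. Thus $\BS^{-1}$ comes from one Bessel process and $\BH^{-1}$ from a superposition of $n$ of them. The two sets of weights have the same density to leading order, but their fluctuations differ at every scale. Our main estimate shows that the Gaussian vectors hide the fine scales, so that only the largest ones can be detected.

Some parts of this picture have precedents. The agreement of the limiting spectral measures reflects the fact that inverse Mar\v{c}enko-Pastur laws are, up to affine maps, the free gamma laws, which form a free convolution semigroup \cite{BB06}. Gaussian fluctuations for traces of sums of invariant matrices belong to the theory of second order freeness \cite{CMSS07}, and the Tracy-Widom law for such sums is studied in \cite{JP25}. These results concern particular statistics and do not compare the laws of the matrices. In total variation, Wishart matrices have been compared with Gaussian Wigner matrices \cite{JL15,BDER16,RR19} and with inverse Wishart matrices \cite{BB20}. There both densities are explicit, and the approximation holds for $N\gg P^3$. Likelihood ratios governed by a sequence of traces or cycle counts are familiar from random regular graphs \cite{J95} and from spiked models below the detection threshold \cite{OMH13}. We know of no earlier comparison of this kind for $\BH$.

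\subsection*{Notation}
We write $\preceq$ for the positive semidefinite order and $\eig_j$ for the $j$th largest eigenvalue. The total variation distance, with values in $[0,1]$, is $\TV$; applied to random variables it refers to their laws. The Chebyshev polynomials are given by $T_k(\cos\vartheta)=\cos k\vartheta$, and $Z_1,Z_2,\ldots$ are independent standard real Gaussians. The norm of $L^2(0,\infty)$ is $\|\cdot\|_2$. Constants $C,c>0$ depend only on $n$ and $\gamma$ and may change between lines.

\section{Results and Outline}

We use the complex Gaussian model of \cite{L19}, with no assumption on the rate at which $P/N$ converges. Real and non-Gaussian entries are not treated.

\begin{definition}[Matrix Model]
\label{def:model}
Fix $n\geq2$, let $P<N$, and let $\BH$ be as above. Put
\[
\lambda:=n(N-P),\qquad M:=P+\lambda=nN-(n-1)P,\qquad \BS:=\frac{\BX\BX^*}{nN},
\]
where $\BX$ is a $P\times M$ matrix of i.i.d.\ standard complex Gaussians. Unless stated otherwise, $P\to\infty$ and $P/N\to\gamma\in(0,1)$. We set
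\[
q:=\lim\frac PM=\frac{\gamma}{n-(n-1)\gamma},\qquad v_k:=1+(n-1)q^k.
\]
\end{definition}

For a positive definite $P\times P$ matrix $\BZ$ and $1\leq k<\lambda$, define
\[
\widehat\BZ:=\frac{\lambda^2(nN\BZ)^{-1}-(P+M)\Id}{2\sqrt{PM}},\qquad
\zeta_k(\BZ):=\frac2{\sqrt k}\Big(\Tr T_k(\widehat\BZ)-\E\Tr T_k(\widehat\BS)\Big).
\]
The scaling places the limiting spectrum of $\widehat\BS$ on $[-1,1]$. The law of $\BH$ is absolutely continuous, and $\BS$ has a positive density on the positive definite cone. Hence the law of $\BH$ has a density $L_P$ with respect to the law of $\BS$. We will compare it with
\[
\Lambda_K(z_1,\ldots,z_K):=\prod_{k=1}^K\frac1{\sqrt{v_k}}\exp\bigg(\frac{v_k-1}{2v_k}z_k^2\bigg).
\]

\begin{theorem}
\label{thm:main}
Let $\BH$ and $\BS$ satisfy Definition~\ref{def:model}. For every $\epsilon>0$,
\begin{equation}
\label{eqn:lr}
\lim_{K\to\infty}\limsup_{P\to\infty}
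\Prob\Big(\big|L_P(\BS)-\Lambda_K\big(\zeta_1(\BS),\ldots,\zeta_K(\BS)\big)\big|>\epsilon\Big)=0.
\end{equation}
The laws of $\BH$ and $\BS$ are mutually contiguous: for Borel sets $B_P$, we have $\Prob(\BH\in B_P)\to0$ if and only if $\Prob(\BS\in B_P)\to0$. The variables $\zeta_k(\BH)$ converge jointly in distribution to $\sqrt{v_k}Z_k$, and
\[
\TV(\BH,\BS)\to\delta_n(\gamma):=
\TV\bigg(\bigotimes_{k\geq1}\mathrm N(0,v_k),\ \bigotimes_{k\geq1}\mathrm N(0,1)\bigg)\in(0,1).
\]
\end{theorem}

\begin{remark}
The smallest sum of the two error probabilities of a test between $\BH$ and $\BS$ therefore tends to $1-\delta_n(\gamma)$. The value of $v_1$ can be checked directly. For a $P\times(P+\alpha)$ standard complex Gaussian matrix,
\[
\Var\Tr(\BX\BX^*)^{-1}=\frac{P(P+\alpha)}{\alpha^2(\alpha^2-1)},
\]
so $\Var\Tr\BH^{-1}/\Var\Tr\BS^{-1}$ is asymptotic to $nN/M\to1+(n-1)q$.
\end{remark}

The proportional regime is where the two laws pass from being indistinguishable to being perfectly distinguishable.

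\begin{corollary}
\label{cor:phase}
Fix $n\geq2$ and let $N-P\to\infty$, with no assumption on $P/N$. Then $\TV(\BH,\BS)\to0$ if and only if $P/N\to0$, and $\TV(\BH,\BS)\to1$ if and only if $P/N\to1$.
\end{corollary}

For a deterministic positive definite $\BSigma$, write $\BH_\BSigma=\BSigma^{1/2}\BH\BSigma^{1/2}$ and $\BS_\BSigma=\BSigma^{1/2}\BS\BSigma^{1/2}$. Then $\BH_\BSigma$ is the harmonic mean of $n$ Wishart matrices with covariance $\BSigma$. Since $\BZ\mapsto\BSigma^{1/2}\BZ\BSigma^{1/2}$ is a bijection, Theorem~\ref{thm:main} carries over to $\BH_\BSigma$ and $\BS_\BSigma$ with the same limit $\delta_n(\gamma)$. Contiguity alone does not preserve limiting distributions, so we also prove the following.

\begin{theorem}
\label{thm:coupling}
Let $\BH$ and $\BS$ satisfy Definition~\ref{def:model}. For every $\epsilon>0$ there is a constant $A=A(n,\gamma,\epsilon)$ and, for all large $P$, a coupling such that
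\[
\Prob\Big(e^{-A/P}\,\BS_\BSigma\preceq\BH_\BSigma\preceq e^{A/P}\,\BS_\BSigma\ \text{ for all positive definite }\BSigma\Big)\geq1-\epsilon.
\]
For small enough $\epsilon$, the constant $A$ cannot be replaced by a sequence tending to $0$.
\end{theorem}

\begin{corollary}
\label{cor:transfer}
Under Definition~\ref{def:model}, let the positive definite matrix $\BSigma$, the index $j$ and the numbers $a_P,b_P>0$ be deterministic and depend on $P$, with $a_P/(Pb_P)\to0$. If $(\eig_j(\BS_\BSigma)-a_P)/b_P$ converges in distribution, then $(\eig_j(\BH_\BSigma)-a_P)/b_P$ has the same limit.
\end{corollary}

\begin{proof}
On the event in Theorem~\ref{thm:coupling}, the min-max principle shows that for large $P$ the two normalized eigenvalues differ by at most $2A\eig_j(\BS_\BSigma)/(Pb_P)$. This tends to $0$ in probability, and $\epsilon$ is arbitrary.
\end{proof}

\begin{remark}
For example, the largest eigenvalue of $\BH_\BSigma$ obeys the Tracy-Widom law for the general covariances of \cite{EK07}, and the subcritical, critical and supercritical limit laws for the spiked covariances of \cite{BBP05}. One applies those results with $M$ samples and rescales by $M/(nN)$.
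\end{remark}

\subsection*{Outline}
Section~\ref{sec:bessel} represents $\BH^{-1}$ and $\BS^{-1}$ by Bessel processes and controls the fluctuations of the weights. Section~\ref{sec:continuity} proves the key estimate, Lemma~\ref{lem:key}, which bounds total variation by a weak norm of the weights. Section~\ref{sec:clt} finds the conditional law of the large scale fluctuations of the weights given the matrix. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:phase}, and Section~\ref{sec:coupling} proves Theorem~\ref{thm:coupling}.

\section{The Bessel Point Process}
\label{sec:bessel}

Let $\alpha$ be a positive integer. By the Bessel process of order $\alpha$ we mean the determinantal point process $r_1<r_2<\cdots$ on $(0,\infty)$ with the projection kernel
\[
\cK(r,s)=\sqrt{rs}\,\frac{J_\alpha(r)\,sJ_\alpha'(s)-rJ_\alpha'(r)\,J_\alpha(s)}{r^2-s^2}.
\]
The squares $r_j^2$ form the usual hard edge process. Let $g_1,g_2,\ldots$ be independent standard complex Gaussian vectors in $\mathbb C^P$, independent of everything else. For a summable sequence $x=(x_j)$ of positive weights, put
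\[
\BY(x):=\sum_{j\geq1}x_jg_jg_j^*.
\]
The following is \cite[Theorem 1.6]{A19}, restricted to a $P\times P$ corner and rescaled by a factor of $2$.

\begin{theorem}[Assiotis]
\label{thm:assiotis}
If $\BX$ is a $P\times(P+\alpha)$ matrix of i.i.d.\ standard complex Gaussians, then $(\BX\BX^*)^{-1}$ has the law of $\sum_j4r_j^{-2}g_jg_j^*$, where $(r_j)$ is the Bessel process of order $\alpha$.
\end{theorem}

For $m\in\{1,n\}$, take $m$ independent Bessel processes of order $\alpha=\lambda/m$. Let $x^{(m)}$ be the decreasing list of the numbers $4\alpha^2/r^2$, where $r$ runs through the points of all $m$ processes. Theorem~\ref{thm:assiotis} gives
\begin{equation}
\label{eqn:rep}
\lambda^2(nN\BS)^{-1}\overset{d}{=}\BY(x^{(1)}),\qquad
\lambda^2(nN\BH)^{-1}\overset{d}{=}\BY(x^{(n)}).
\end{equation}
From now on we regard $L_P$ and $\zeta_k$ as functions of $\BY=\lambda^2(nN\BZ)^{-1}$. For given $n$ and $\lambda$, the laws of the weights do not depend on $P$.

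The common profile of the two sequences is described by
\[
\varphi(z):=\frac1\pi\int_0^\pi(z\cos\vartheta-1)_+\dd\vartheta .
\]
This function vanishes on $[0,1]$, and $\varphi'(z)=\sqrt{z^2-1}/(\pi z)$ for $z>1$. Define $\psi:[0,\infty)\to[0,\infty)$ by $\varphi(e^{\psi(u)})=u$. Then $\psi'=\pi(e^{2\psi}-1)^{-1/2}$, so $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(1)<2$. Moreover
\begin{equation}
\label{eqn:psi}
\psi'(u)\asymp u^{-1/3}\quad(u\leq1),\qquad \psi'(u)\asymp e^{-\psi(u)}\asymp u^{-1}\quad(u\geq1).
\end{equation}

\begin{definition}
\label{def:displacement}
Write a sequence of positive weights as $x_j=4e^{-2y_j}$. Its \emph{displacement} is the function
\[
D_x(u):=\lambda\big(y_{\lceil\lambda u\rceil}-\psi(u)\big),\qquad u>0.
\]
We call $x$ \emph{regular} if $\|D_x\|_2\leq\lambda^{1/20}$. Regular sequences are summable, and they need not be monotone.

For $l\geq0$, let $E_l$ be the operator that averages a function over each dyadic interval of length $2^{-l}$ in $(0,\infty)$. Let $\cB$ be the separable Hilbert space obtained by completing real $L^2(0,\infty)$ in the weaker norm
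\[
\|D\|_\cB^2:=\sum_{l\geq0}2^{-l/4}\|E_lD\|_2^2.
\]
\end{definition}

We will show that the displacements of $x^{(1)}$ and $x^{(n)}$ are tight in $\cB$. This requires estimates for the Bessel process that are uniform in its order. The classical facts on Bessel functions used below are in \cite{W44}.

\begin{lemma}
\label{lem:bessel}
Let $\cN(r)=\#\{j:r_j\leq r\}$ for the Bessel process of order $\alpha\geq2$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] For all $r>0$, we have $|\E\cN(r)-\alpha\varphi(r/\alpha)|\leq C$.
\item[(b)] As $\alpha\to\infty$, we have $\Prob(r_1\leq\alpha-\alpha^{1/3}\log\alpha)\to0$.
\item[(c)] For $y_0\geq0$ and $0<\eta\leq2$,
\[
\Var\bigg(\frac1\eta\int_{y_0}^{y_0+\eta}\cN(\alpha e^y)\dd y\bigg)\leq C\log(2+\eta^{-1}).
\]
\item[(d)] For $r\geq\alpha$, we have $\Var\cN(r)\leq C\log r$.
\end{enumerate}
\end{lemma}

\begin{proof}
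The recurrences $J_{k-1}+J_{k+1}=2kJ_k/r$ and $J_{k-1}-J_{k+1}=2J_k'$ give, by telescoping,
\[
\cK(r,r)=\frac r2\big(J_\alpha^2-J_{\alpha-1}J_{\alpha+1}\big)
=\sum_{k\geq\alpha}J_kJ_{k+1}=\frac{\mathrm d}{\mathrm dr}\sum_{k>\alpha}(k-\alpha)J_k^2.
\]
Therefore
\begin{equation}
\label{eqn:mean}
\E\cN(r)=\sum_{k\in\mathbb Z}(k-\alpha)_+J_k(r)^2.
\end{equation}

(a) By Neumann's addition formula, $(J_k(r)^2)_{k\in\mathbb Z}$ is a symmetric probability distribution with characteristic function $J_0(2r\sin(t/2))$. For $\vartheta$ uniform on $[0,\pi]$, the symmetric variable $r\cos\vartheta$ has characteristic function $J_0(rt)$. Using $2s_+=s+|s|$ and $|s|=\frac2\pi\int_0^\infty(1-\cos st)t^{-2}\dd t$, we get
\[
\E\cN(r)-\alpha\varphi(r/\alpha)=\frac1\pi\int_0^\infty\cos(\alpha t)\,\frac{J_0(rt)-J_0(2r\sin(t/2))}{t^2}\dd t.
\]
The range $t\geq1$ contributes at most $2/\pi$. For $t\leq1$, the two arguments of $J_0$ lie in $[rt/2,rt]$ and differ by at most $rt^3$. Since $|J_0(s)|+|J_0'(s)|\leq Cs^{-1/2}$, the integrand is bounded by $Cr^{-1/2}t^{-5/2}\min(1,rt^3)$. The integral of this bound over $(0,\infty)$ is finite and does not depend on $r$.

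(b) Kapteyn's inequality implies $|J_k(kz)|\leq\exp(-k(1-z^2)^{3/2}/3)$ for $0<z\leq1$. With $\eta=\alpha^{-2/3}\log\alpha$, equation \eqref{eqn:mean} gives
\[
\E\cN(\alpha(1-\eta))\leq\sum_{k>\alpha}(k-\alpha)e^{-\frac23k\eta^{3/2}}\leq C\eta^{-3}e^{-\frac23(\log\alpha)^{3/2}}\to0.
\]

(c) Put $\omega(r)=(|r^2-\alpha^2|+\alpha^{4/3})^{1/2}$. Landau's bound $|J_\alpha|\leq\alpha^{-1/3}$ \cite{La00} and Krasikov's bound $|r^2-\alpha^2+\frac14|^{1/4}|J_\alpha(r)|\leq\sqrt{2/\pi}$ \cite[Theorem 5]{K11} give $|J_\alpha|\leq C\omega^{-1/2}$. As a function of $\log r$, the second derivative of $J_\alpha$ is $(\alpha^2-r^2)J_\alpha=O(\omega^{3/2})$. Since $r^2\leq2\omega(r)^3$, the function $\omega$ changes by a bounded factor when $\log r$ changes by at most $c/\omega(r)$. Taylor's formula on an interval of this length gives $|rJ_\alpha'(r)|\leq C\omega(r)^{1/2}$. Thus
\[
\cK(r,s)^2\leq\frac{C}{(r-s)^2}\,\frac{rs}{(r+s)^2}\bigg(\frac{\omega(r)}{\omega(s)}+\frac{\omega(s)}{\omega(r)}\bigg).
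\]
From $\omega(r)^2\leq\omega(s)^2+|r-s|(r+s)$ and $\omega(s)^2\geq s|s-\alpha|$ we obtain
\[
\frac{rs}{(r+s)^2}\,\frac{\omega(r)}{\omega(s)}\leq1+\frac{|r-s|^{1/2}}{|s-\alpha|^{1/2}}.
\]
For a projection kernel, $\Var\sum_jf(r_j)=\frac12\iint(f(r)-f(s))^2\cK(r,s)^2\dd r\dd s$. By symmetry in $r$ and $s$,
\begin{equation}
\label{eqn:var}
\Var\sum_jf(r_j)\leq C\iint\big(f(r)-f(s)\big)^2\bigg(\frac1{|r-s|^2}+\frac{|s-\alpha|^{-1/2}}{|r-s|^{3/2}}\bigg)\dd r\dd s.
\end{equation}

Let $r_0=\alpha e^{y_0}$ and $w=r_0(e^\eta-1)\asymp r_0\eta$. The variable in (c) is $\sum_jf(r_j)$ for a function $f$ that equals $1$ up to $r_0$, vanishes beyond $r_0+w$, and decreases with slope at most $C/w$ in between. For $p\in\{\frac32,2\}$,
\[
\int_0^\infty\frac{(f(r)-f(s))^2}{|r-s|^p}\dd r\leq
\begin{cases}
C(w+|s-r_0|)^{1-p},&s\leq2(r_0+w),\\
Cr_0s^{-p},&s>2(r_0+w).
\end{cases}
\]
In the second range $|s-\alpha|\geq s/2$, so its contribution to \eqref{eqn:var} is bounded. By the rearrangement inequality, the first range contributes at most
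\[
C\int_0^{Cr_0}\Big((w+t)^{-1}+t^{-1/2}(w+t)^{-1/2}\Big)\dd t\leq C\log(2+r_0/w).
\]

(d) Apply (c) with $r_0=r$ and $\eta=1/r$. The resulting statistic differs from $\cN(r)$ by $\sum_jf_1(r_j)$, where $0\leq f_1\leq\mathbf 1_{[r,r+2]}$. The variance of this difference is at most $\E\sum_jf_1(r_j)^2$, which is bounded by (a).
\end{proof}

Let $D^{(m)}$ be the displacement of $x^{(m)}$ when that sequence is regular, and $0$ otherwise.

\begin{lemma}
\label{lem:tight}
Let $m\in\{1,n\}$. With probability tending to one as $\lambda\to\infty$, we have $\|D_{x^{(m)}}\|_2\leq C\log^2\lambda$, and in particular $x^{(m)}$ is regular. The laws of $D^{(m)}$ are tight in $\cB$.
\end{lemma}

\begin{proof}
Write $D=D_{x^{(m)}}$ and
\[
h(y):=\#\{j:y_j\leq y\}-\lambda\varphi(e^y).
\]
This is a sum of $m$ independent copies of $\cN(\alpha e^y)-\alpha\varphi(e^y)$. Each $\cN(r)$ has the law of a sum of independent Bernoulli variables \cite{HKPV06}. Bernstein's inequality and Lemma~\ref{lem:bessel}(d) give
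\[
\Prob\big(|\cN(r)-\E\cN(r)|>\log^2r\big)\leq2e^{-c\log^2r},\qquad r\geq\alpha.
\]
Take a union bound over integers $r\geq\alpha$, and pass to real $r$ by monotonicity and $\varphi'\leq1/\pi$. With parts (a) and (b), this shows that with probability tending to one
\begin{equation}
\label{eqn:good}
|h(y)|\leq C(\log\lambda+y)^2\ \text{ for all }y\geq0,\qquad y_1\geq-C\lambda^{-2/3}\log\lambda.
\end{equation}

On this event we claim that
\begin{equation}
\label{eqn:pointwise}
|D(u)|\leq C\log^2\lambda\,\log^2(2+u)\,\frac{\psi(u)}u.
\end{equation}
Let $j=\lceil\lambda u\rceil$. If $y_j>0$, write $y_j=\psi(u')$. The points are almost surely distinct, so $\lambda|u-u'|\leq1+|h(y_j)|$. For large $\lambda$, \eqref{eqn:good} first gives $u'\leq2u+1$ and then $\lambda|u-u'|\leq C\log^2\lambda\log^2(2+u)$. By concavity, $|\psi(u')-\psi(u)|\leq|u-u'|\psi(u)/u$, and \eqref{eqn:pointwise} follows. If $y_j\leq0$, then $\lambda u\leq h(0)\leq C\log^2\lambda$. In this case both $\lambda\psi(u)$ and $\lambda|y_j|$ are at most $Cu^{-1/3}\log^2\lambda$, which again gives \eqref{eqn:pointwise}.

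By \eqref{eqn:psi}, $\log^4(2+u)\psi(u)/u\leq C\varpi(u)$, where $\varpi(u)=\min(u^{-1/3},u^{-3/4})$ is decreasing and square integrable. This proves the bound on $\|D\|_2$.

For tightness, we compare $D$ with $D^\flat(u):=-h(\psi(u))\psi'(u)$, which is affine in the point process. Fix $U>0$ and let $U'=U+h(\psi(U))/\lambda$, so that $\lambda U'$ counts the points $y_j\leq\psi(U)$. Then
\[
\int_{-\infty}^{\psi(U)}h(y)\dd y=\lambda\int_0^{U'}\big(\psi(U)-y_{\lceil\lambda u\rceil}\big)\dd u-\lambda\int_0^U\big(\psi(U)-\psi(u)\big)\dd u,
\]
which rearranges to
\[
\int_0^U(D-D^\flat)\dd u=-\int_{-\infty}^0h(y)\dd y+\lambda\int_U^{U'}\big(\psi(U)-y_{\lceil\lambda u\rceil}\big)\dd u.
\]
On the event \eqref{eqn:good}, the first term on the right is $O(\lambda^{-2/3}\log^3\lambda)$. It does not depend on $U$, so it affects only the first dyadic interval of each length. Since the $y_j$ increase, the second term is at most
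\[
\lambda^{-1}|h(\psi(U))|\,|D(U)|\leq C\lambda^{-1}\log^4\lambda\ \varpi(U)
\]
in absolute value. Taking $U$ among the multiples of $2^{-l}$ gives
\[
\|E_l(D-D^\flat)\|_2^2\leq C\log^8\lambda\,\big(2^l\lambda^{-4/3}+4^l\lambda^{-2}\big).
\]
We use this when $2^l\leq\lambda^{1/2}$, and $\|D\|_2+\|D^\flat\|_2\leq C\log^2\lambda$ for larger $l$. It follows that $\|D^{(m)}-D^\flat\|_\cB\to0$ in probability.

It remains to show that $D^\flat$ is tight. It lies in $L^2$ almost surely, by Lemma~\ref{lem:bessel}(a) and (d). If $I$ is a dyadic interval of length $2^{-l}$, parts (a) and (c) give
\[
\frac1{|I|}\E\bigg(\int_ID^\flat\bigg)^2\leq C\frac{|\psi(I)|^2}{|I|}\log\Big(2+\frac1{|\psi(I)|}\Big)
\leq C\int_I\psi'(u)^2\big(l+\log(2+u)\big)\dd u.
\]
The coordinates $2^{-l/8}|I|^{-1/2}\int_ID$ embed $\cB$ isometrically in $\ell^2$. We have bounded their second moments for $D^\flat$ by a summable sequence that does not depend on $\lambda$, and this implies tightness.
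\end{proof}

\section{Continuity in Total Variation}
\label{sec:continuity}

Comparing the Gaussian vectors $\sqrt{x_j}g_j$ one at a time bounds the distance between $\BY(x)$ and $\BY(x')$ by a multiple of $\|D_x-D_{x'}\|_2$. That bound gives every scale the same weight, and it is too weak for our purpose. The following identity shows that the influence of $x_j$ on any bounded statistic varies smoothly with $j$, which lets us discount the fine scales.

\begin{lemma}
\label{lem:identity}
Let $x$ be positive and summable, and let $F$ be a real measurable function with $|F|\leq1$. With $\xi_j=g_jg_j^*-\Id$, define
\[
a_j:=\E\big[F(\BY(x))\Tr\xi_j\big],\qquad b_{jk}:=\E\big[F(\BY(x))\Tr\xi_j\xi_k\big]\quad(j\neq k).
\]
Then $\sum_ja_j^2\leq P$, $\sum_{j<k}b_{jk}^2\leq P^2$, and
\begin{equation}
\label{eqn:identity}
a_j-a_k=\Big(\frac{x_j}{x_k}-1\Big)(b_{jk}+a_k).
\end{equation}
\end{lemma}

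\begin{proof}
The $\xi_j$ are independent and centered. Hence the variables $\Tr\xi_j$ are orthogonal with variance $P$, and the variables $\Tr\xi_j\xi_k$ for $j<k$ are orthogonal with variance $\E\Tr\xi_k^2=P^2$. Bessel's inequality gives the two bounds.

Equation \eqref{eqn:identity} is equivalent to $x_ka_j-x_ja_k=(x_j-x_k)b_{jk}$. Each side is the integral of $F$ against a finite signed measure on the positive semidefinite cone. By uniqueness of Laplace transforms, it suffices to take $F(\BY)=\exp(-\Tr\BT\BY)$ with $\BT\succeq0$. Under the probability measure tilted by this function, the $g_j$ are independent Gaussians with covariances $\BR_j=(\Id+x_j\BT)^{-1}$. Since $\BR_j-\Id=-x_j\BT\BR_j$,
\[
a_j=-x_j\Tr(\BT\BR_j)\,\E F,\qquad b_{jk}=x_jx_k\Tr(\BT^2\BR_j\BR_k)\,\E F.
\]
The identity now follows from $\BR_k-\BR_j=(x_j-x_k)\BT\BR_j\BR_k$.
\end{proof}

\begin{lemma}
\label{lem:key}
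Under Definition~\ref{def:model}, for large $P$, all deterministic regular sequences $x$ and $x'$ satisfy
\[
\TV\big(\BY(x),\BY(x')\big)\leq C\|D_x-D_{x'}\|_\cB+C\lambda^{-1/30}.
\]
\end{lemma}

\begin{proof}
Fix $F$ with $|F|\leq1$. First consider any sequence $x$ with $\|D_x\|_2\leq2\lambda^{1/20}$. Define step functions $a(u)=a_{\lceil\lambda u\rceil}$ and $b(u,u')=b_{\lceil\lambda u\rceil,\lceil\lambda u'\rceil}$, with $b_{jj}=0$. As $P/\lambda$ is bounded, Lemma~\ref{lem:identity} bounds their $L^2$ norms by $C$.

On each interval $((j-1)/\lambda,j/\lambda]$, the quantity $|y_j-\psi(u)|$ is at most $\lambda^{-1/2}\|D_x\|_2$ at some point. Since $\psi$ is H\"older continuous with exponent $2/3$, we obtain
\begin{equation}
\label{eqn:sup}
\sup_{u>0}\big|y_{\lceil\lambda u\rceil}-\psi(u)\big|\leq C\lambda^{-1/3}.
\end{equation}
Let $l_0$ be the largest integer with $2^{l_0}\leq\lambda^{1/2}$, and let $l\leq l_0$. If $u$ and $u'$ lie in the same dyadic interval $I$ of length $2^{-l}$, then \eqref{eqn:sup} gives $|x_{\lceil\lambda u\rceil}/x_{\lceil\lambda u'\rceil}-1|\leq C2^{-2l/3}$. By \eqref{eqn:identity},
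\begin{align*}
\|a-E_la\|_2^2&=2^{l-1}\sum_I\iint_{I\times I}\big(a(u)-a(u')\big)^2\dd u\dd u'\\
&\leq C2^{-l/3}\bigg(\iint b^2+2^{-l}\|a\|_2^2\bigg)\leq C2^{-l/3}.
\end{align*}
For $D\in L^2$, write
\[
\langle a,D\rangle=\langle E_0a,E_0D\rangle+\sum_{l=1}^{l_0}\big\langle(E_l-E_{l-1})a,E_lD\big\rangle+\langle a-E_{l_0}a,D\rangle.
\]
The Cauchy-Schwarz inequality and $\frac16>\frac18$ now give
\begin{equation}
\label{eqn:dual}
|\langle a,D\rangle|\leq C\sum_{l=0}^{l_0}2^{-l/6}\|E_lD\|_2+C\lambda^{-1/12}\|D\|_2
\leq C\|D\|_\cB+C\lambda^{-1/12}\|D\|_2.
\end{equation}

Now let $x$ and $x'$ be regular, and fix an integer $J$. For $0\leq t\leq1$, let $x(t)$ have coordinates $y_j+t(y_j'-y_j)$ for $j\leq J$ and $y_j$ for $j>J$. Then $|D_{x(t)}|\leq|D_x|+|D_{x'}|$, so \eqref{eqn:dual} applies to the function $a_t$ associated with $x(t)$. The logarithmic derivative of the density of $\sqrt{x_j}g_j$ with respect to $\log x_j$ is $|g_j|^2-P=\Tr\xi_j$. Therefore
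\[
\frac{\mathrm d}{\mathrm dt}\E F\big(\BY(x(t))\big)=-2\sum_{j\leq J}(y_j'-y_j)a_{t,j}
=-2\big\langle a_t,(D_{x'}-D_x)\mathbf 1_{(0,J/\lambda]}\big\rangle.
\]
Integrate in $t$, apply \eqref{eqn:dual}, and let $J\to\infty$. The truncated difference converges to $D_{x'}-D_x$ in $L^2$, hence also in $\cB$. The relative entropy between the Gaussian sequences $(\sqrt{x_j(1)}g_j)_j$ and $(\sqrt{x_j'}g_j)_j$ is $O(P\sum_{j>J}(y_j'-y_j)^2)$. This tends to $0$, so $\BY(x(1))$ converges to $\BY(x')$ in total variation. Since $\frac1{12}-\frac1{20}=\frac1{30}$ and $F$ was arbitrary, the lemma follows.
\end{proof}

\section{Fluctuations of Chebyshev Statistics}
\label{sec:clt}

In this section $\BY=\BY(x^{(1)})$, $t_k=\Tr(\BY/P)^k$ and $\zeta_k=\zeta_k(\BY)$. The statements about $x^{(1)}$ hold for any integers $\lambda\to\infty$, whether or not they are multiples of $n$. We start from the central limit theorem for an inverse Wishart matrix.

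\begin{theorem}[\cite{BS04,CDO21}]
\label{thm:clt}
Suppose that $P/\lambda$ converges to a positive constant, and let $\beta_\pm=(\sqrt{M/P}\pm1)^2$, where $M=P+\lambda$. Then
\[
\E t_k=\frac\lambda{2\pi}\int_{\beta_-}^{\beta_+}s^{k-2}\sqrt{(\beta_+-s)(s-\beta_-)}\dd s+o(1),
\]
and $(\zeta_k)$ converges to $(Z_k)$ in the sense of all joint moments.
\end{theorem}

The convergence of the moments, and the absence of a constant order correction to the mean, are contained in the cumulant expansion of \cite[Theorem 1]{CDO21}. The covariance is that of \cite{BS04}. For analytic $f$, the limiting variance of $\Tr f(\BS)$ is $\frac14\sum_kk\hat f_k^2$, where $\hat f_k$ are the Chebyshev coefficients of $f$ on the limiting support (see also \cite{CD01}). This is a fixed multiple of the Dirichlet integral of the harmonic extension of $f$ to the complement of the support in the Riemann sphere. It is therefore unchanged by the substitution $s\mapsto1/s$, which gives the form stated above.

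The analogous statistics of the weights are as follows. Let $p_k(x)=\sum_jx_j^k$ and $f_k(s)=T_k(s/2-1)-T_k(-1)$, and put
\[
\theta_k(x):=\frac2{\sqrt k}\bigg(\sum_jf_k(x_j)-\lambda\int_0^\infty f_k\big(4e^{-2\psi(u)}\big)\dd u\bigg).
\]
Thus $\theta_k$ is a linear combination of $p_l-\lambda c_l$ for $1\leq l\leq k$, where
\[
c_l:=\int_0^\infty\big(4e^{-2\psi(u)}\big)^l\dd u=\frac1{2\pi}\int_0^4s^{l-2}\sqrt{s(4-s)}\dd s.
\]

The two families are linked by Wick's formula (see, for example, \cite{MN04}). Let $\rho$ be a permutation of $d=k_1+\cdots+k_r$ letters with cycle lengths $k_1,\ldots,k_r$. Write $\#\sigma$ for the number of cycles of a permutation $\sigma$, and $p_\sigma$ for the product of $p_{|c|}$ over its cycles $c$. Then
\begin{equation}
\label{eqn:wick}
\E[t_{k_1}\cdots t_{k_r}\mid x]=\sum_{\sigma\in S_d}P^{\#(\sigma^{-1}\rho)-d}\,p_\sigma(x).
\end{equation}
The formula extends from finite to summable sequences by monotone convergence. The conditional joint cumulant is the sum over those $\sigma$ which, together with $\rho$, generate a transitive group. By Euler's formula it equals
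\begin{equation}
\label{eqn:genus}
\kappa(t_{k_1},\ldots,t_{k_r}\mid x)=\sum_{\langle\sigma,\rho\rangle\text{ transitive}}P^{2-r-2\mathrm g(\sigma)}\prod_{c\in\sigma}\frac{p_{|c|}(x)}P,
\end{equation}
where the genus $\mathrm g(\sigma)$ is a non-negative integer.

\begin{lemma}
\label{lem:theta}
For $m\in\{1,n\}$, the family $(\theta_k(x^{(m)}))$ converges to $(\sqrt mZ_k)$ in the sense of all joint moments as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
For $m=n$, the family is a sum of $n$ independent copies of the family for $m=1$, with $\lambda/n$ in place of $\lambda$. So take $m=1$.

The law of $x^{(1)}$ does not depend on $P$, and we use this freedom. For $\lambda>d$, the expectation of \eqref{eqn:wick} is finite. It is a polynomial in $\lambda/P$ of degree less than $d$, with constant term $\E p_\rho$. Hence $\kappa(t_{k_1},\ldots,t_{k_r})=Q_\lambda(\lambda/P)$ for a polynomial $Q_\lambda$ of degree less than $d$ with
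\[
Q_\lambda(0)=\kappa(p_{k_1},\ldots,p_{k_r}).
\]
Apply Theorem~\ref{thm:clt} with $P=i\lambda$ for each positive integer $i$. The interval $[\beta_-,\beta_+]$ then depends only on $i$, and it tends to $[0,4]$ as $i\to\infty$.

If $r\geq2$, then $Q_\lambda(1/i)$ converges for every $i$. By Lagrange interpolation, $Q_\lambda$ converges to a polynomial $Q$, and $Q(0)=\lim_iQ(1/i)$. For $r\geq3$ this is $0$. For $r=2$ it is the covariance corresponding to the quadratic form $\frac14\sum_kk\hat f_k^2$ on $[0,4]$.

If $r=1$, then $Q_\lambda(1/i)=\lambda c_{k,i}+o(1)$, where $c_{k,i}$ does not depend on $\lambda$ and tends to $c_k$ as $i\to\infty$. Thus $Q_\lambda/\lambda$ converges to a polynomial $Q$ with $Q(1/i)=c_{k,i}$ and $Q(0)=c_k$. The polynomial $Q_\lambda-\lambda Q$ tends to $0$ at every point $1/i$, and hence at $0$. So $\E p_k=\lambda c_k+o(1)$. All cumulants of the $\theta_k$ therefore have the required limits.
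\end{proof}

For a function $G$ on $\R^K$, define the Mehler transform
\[
(\cM G)(z):=\E\,G\Big(\big(q^{k/2}z_k+(1-q^k)^{1/2}Z_k\big)_{k\leq K}\Big).
\]

\begin{lemma}
\label{lem:conditional}
Assume Definition~\ref{def:model} and write $\theta_k=\theta_k(x^{(1)})$. For every bounded continuous $G:\R^K\to\R$,
\[
\E\Big|\E\big[G(\theta_1,\ldots,\theta_K)\mid\BY\big]-(\cM G)(\zeta_1,\ldots,\zeta_K)\Big|\to0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning on the weights.}
By Lemma~\ref{lem:theta}, each $p_k/P$ converges to a constant in every $L^p$ with $p<\infty$. By \eqref{eqn:genus}, in the same sense, the conditional covariances of the $t_k$ converge to constants and their higher conditional cumulants converge to $0$. For $r=1$, the only term of genus $0$ that contains $p_k$ is $\sigma=\rho$. Expanding the terms of genus $0$ about $p_l=\lambda c_l$ gives
\[
\E[t_k\mid x]-\E t_k=(p_k-\lambda c_k)+\sum_{l<k}c'_{kl}\,(p_l-\lambda c_l)+o(1)
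\]
in every $L^p$, for some constants $c'_{kl}$. It follows that $(\theta,\zeta)$ converges, in all joint moments, to a centered Gaussian family $(\theta^\infty,\zeta^\infty)$. Each of $\theta^\infty$ and $\zeta^\infty$ is a sequence of independent standard Gaussians.

The coefficient of $t_k$ in $\zeta_k$ is $k^{-1/2}(P/M)^{k/2}$, and the coefficient of $p_k$ in $\theta_k$ is $k^{-1/2}$. Hence
\begin{equation}
\label{eqn:upper}
\E\zeta_k^\infty\theta_k^\infty=q^{k/2},\qquad\E\zeta_k^\infty\theta_l^\infty=0\quad\text{for }l>k.
\end{equation}

\emph{Step 2: conditioning on the matrix preserves degrees.}
Let $\cP_d$ be the finite dimensional space of polynomials in $z_1,\ldots,z_d$ of weighted degree at most $d$, where $z_k$ has weight $k$. We claim that for $G\in\cP_d$ and $\lambda>2d$,
\begin{equation}
\label{eqn:degree}
\E[G(\theta)\mid\BY]=\widetilde G_P(\zeta)\qquad\text{for some }\widetilde G_P\in\cP_d.
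\end{equation}

Extend the $g_j$ to infinite Gaussian sequences. For $R>P$, let $\BY_R$ be the $R\times R$ matrix formed from their first $R$ coordinates with the weights $x^{(1)}$. Its upper left corner is $\BY$. By Theorem~\ref{thm:assiotis}, $\BY_R$ has the law of $\lambda^2(\BX\BX^*)^{-1}$ for an $R\times(R+\lambda)$ Gaussian matrix $\BX$. Split $\BX$ into its first $P$ rows $\BX'$ and its remaining rows $\BX''$, and let $\Pi$ be the projection onto the kernel of $\BX''$. Block inversion gives
\[
(\BX\BX^*)^{-1}=\BB\BV\BB^*+\begin{pmatrix}0&0\\0&(\BX''\BX''^*)^{-1}\end{pmatrix},\qquad
\BB=\begin{pmatrix}\Id\\-(\BX''\BX''^*)^{-1}\BX''\BX'^*\end{pmatrix},
\]
where $\BV=(\BX'\Pi\BX'^*)^{-1}$ is the upper left corner. Given $\BX''$, the matrices $\BX'\Pi$ and $\BX'\BX''^*$ are independent, and the law of $\BV$ does not depend on $\BX''$. So $\BV$ is independent of $(\BB,\BX'')$.

Consequently, the conditional expectation given $\BY$ of a polynomial of weighted degree at most $d$ in the traces $\Tr(\BY_R/R)^k$ is a polynomial of degree at most $d$ in the entries of $\BY$. It is invariant under unitary conjugation, so it belongs to $\cP_d(\zeta)$. By \eqref{eqn:wick} with $R$ in place of $P$, a product of these traces of total degree at most $d$ converges in $L^2$, as $R\to\infty$, to the corresponding product of the $p_k$. A finite dimensional subspace of $L^2$ is closed, so \eqref{eqn:degree} follows.

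\emph{Step 3: identification of the limit.}
By \eqref{eqn:degree}, $\widetilde G_P(\zeta)$ is the orthogonal projection of $G(\theta)$ onto $\cP_d(\zeta)$. All joint moments converge, and the limiting Gram matrix of the monomials in $\zeta$ is invertible. So the coefficients of $\widetilde G_P$ converge to those of the projection of $G(\theta^\infty)$ onto $\cP_d(\zeta^\infty)$.

First take $G(z)=z_l$ and $d=l$. Then $\E\zeta_k\theta_l=\E\zeta_k\widetilde G_P(\zeta_1,\ldots,\zeta_l)$, which tends to $0$ for $k>l$. With \eqref{eqn:upper}, this shows that the pairs $(\theta_k^\infty,\zeta_k^\infty)$ are independent and have correlations $q^{k/2}$. For general $G\in\cP_d$ we therefore have $\E[G(\theta^\infty)\mid\zeta^\infty]=(\cM G)(\zeta^\infty)$. Since $\cM G\in\cP_d$, this is the limiting projection, and the assertion of the lemma holds for polynomials.

Finally, let $G$ be bounded and continuous. Choose a polynomial $G_0$ within $\epsilon$ of $G$ in $L^2$ of the standard Gaussian measure. The functions $G-G_0$ and $\cM(G-G_0)$ are continuous and have polynomial growth. Hence $\E|(G-G_0)(\theta)|$ and $\E|\cM(G-G_0)(\zeta)|$ converge to their Gaussian values, which are at most $\epsilon$. Letting $\epsilon\to0$ completes the proof.
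\end{proof}

\section{The Likelihood Ratio}
\label{sec:main}

To combine the last three sections, we need to know that the $\theta_k$ serve as coordinates on $\cB$.

\begin{lemma}
\label{lem:coordinates}
There are continuous linear functionals $\ell_1,\ell_2,\ldots$ on $\cB$ which separate points, and such that $\theta_k(x)=\ell_k(D_x)+o(1)$ as $\lambda\to\infty$, uniformly over regular $x$.
\end{lemma}

\begin{proof}
Let $F_k(y)=2k^{-1/2}f_k(4e^{-2y})$. By Taylor's formula and \eqref{eqn:sup},
\[
\theta_k(x)=\lambda\int_0^\infty\Big(F_k\big(\psi+\lambda^{-1}D_x\big)-F_k(\psi)\Big)\dd u
=\int_0^\infty F_k'(\psi)D_x\dd u+O\big(\lambda^{-1}\|D_x\|_2^2\big).
\]
For $D\in L^2$, define $\ell_k(D)=\int_0^\infty F_k'(\psi)D\dd u$. The function $F_k'(\psi)$ is a polynomial in $\chi:=e^{-2\psi}$ of degree exactly $k$, with no constant term. So it suffices to show that the functionals $D\mapsto\int\chi^kD$, for $k\geq1$, extend continuously to $\cB$ and separate points.

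Let $\Phi_D(U)=\int_0^UD$. For a dyadic interval $I$ of length at most $1$, we have $|\int_ID|\leq|I|^{3/8}\|D\|_\cB$. Up to a null set, an interval of length at most $1$ is a disjoint union of dyadic intervals, at most two of each length. Therefore
\[
|\Phi_D(U)-\Phi_D(U')|\leq C|U-U'|^{3/8}\|D\|_\cB\qquad\text{for }|U-U'|\leq1.
\]
Thus $\Phi_D$ is defined for every $D\in\cB$. It is continuous, it satisfies $|\Phi_D(U)|\leq C(1+U)\|D\|_\cB$, and its dyadic increments determine $D$. Since $\chi$ decreases from $1$ to $0$ and $\chi(u)=O(u^{-2})$, the formula
\[
\int_0^\infty\chi^kD\dd u=k\int_0^1s^{k-1}\Phi_D\big(\chi^{-1}(s)\big)\dd s
\]
gives the continuous extension. If all these integrals vanish, the integrable function $\Phi_D\circ\chi^{-1}$ has no non-zero moment on $(0,1)$, and so $D=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $\ell=(\ell_k):\cB\to\R^{\mathbb N}$ is a continuous injection between Polish spaces, so it is a Borel isomorphism onto a Borel set. In particular, a probability measure on $\cB$ is determined by the law of $\ell$. By Lemmas~\ref{lem:tight}, \ref{lem:theta} and~\ref{lem:coordinates}, the law of $D^{(m)}$ converges weakly to the unique measure $\Gamma_m$ under which the $\ell_k$ are i.i.d.\ $\mathrm N(0,m)$.

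We first approximate $\Gamma_n$ by measures that have a density with respect to $\Gamma_1$. Let
\[
G_K(z)=\prod_{k\leq K}\frac1{\sqrt n}\exp\Big(\frac{n-1}{2n}z_k^2\Big),\qquad\Gamma^K=G_K(\ell)\,\Gamma_1.
\]
Under $\Gamma^K$ the $\ell_k$ are independent centered Gaussians, with variance $n$ for $k\leq K$ and variance $1$ for $k>K$. Let $D$ have law $\Gamma_1$. Changing the signs of the coordinates $\ell_k(D)$ with $k>K$ preserves their joint law, so it almost surely defines an element $D'\in\cB$, again with law $\Gamma_1$. The element
\[
D+\frac{\sqrt n-1}2\,(D+D')
\]
has law $\Gamma^K$. Hence the family $(\Gamma^K)$ is tight, and its coordinates identify its limit. Writing $\dPr$ for the Prokhorov distance, we conclude that
\begin{equation}
\label{eqn:prokhorov}
\dPr(\Gamma^K,\Gamma_n)\to0\qquad\text{as }K\to\infty.
\end{equation}

Fix $K$, and let $G$ be a positive bounded continuous function on $\R^K$ with $\E G(Z)=1$. Let $x'$ be a random sequence whose law has density $G(\theta)/\E G(\theta)$ with respect to the law of $x^{(1)}$. Note that $\E G(\theta)\to1$. The sequence $x'$ is regular with probability tending to one, and by Lemma~\ref{lem:coordinates} its displacement converges in law to $G(\ell)\Gamma_1$. Couple the displacements of $x'$ and $x^{(n)}$ by Strassen's theorem, and apply Lemma~\ref{lem:key} conditionally on the two sequences. This gives
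\[
\limsup_{P\to\infty}\TV\big(\BY(x'),\BY(x^{(n)})\big)\leq C\,\dPr\big(G(\ell)\Gamma_1,\Gamma_n\big),
\]
where $C$ does not depend on $K$ or $G$.

With respect to the law of $\BY=\BY(x^{(1)})$, the matrix $\BY(x')$ has density $\E[G(\theta)\mid\BY]/\E G(\theta)$, and by \eqref{eqn:rep} the matrix $\BY(x^{(n)})$ has density $L_P$. Lemma~\ref{lem:conditional} therefore yields
\[
\limsup_{P\to\infty}\E\big|L_P-(\cM G)(\zeta)\big|\leq C\,\dPr\big(G(\ell)\Gamma_1,\Gamma_n\big).
\]
Now let $G$ tend to $G_K$ in $L^1$ of the standard Gaussian measure. Then $G(\ell)\Gamma_1\to\Gamma^K$ in total variation, and $\cM G\to\cM G_K$ in the same $L^1$ space. The operator $\cM$ is symmetric, so $\cM G_K$ is the density, relative to the standard Gaussian measure, of independent centered Gaussians with variances $nq^k+(1-q^k)=v_k$. That is, $\cM G_K=\Lambda_K$. Since $\cM G$ and $\Lambda_K$ are continuous and $\zeta$ converges in law to $Z$, we obtain
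\[
\limsup_{P\to\infty}\E\min\big(1,|L_P-\Lambda_K(\zeta)|\big)\leq C\,\dPr(\Gamma^K,\Gamma_n).
\]
Together with \eqref{eqn:prokhorov}, this proves \eqref{eqn:lr}.

As $\sum_k(v_k-1)^2<\infty$, Kakutani's theorem shows that the two product measures in the statement are equivalent. They are distinct, so $0<\delta_n(\gamma)<1$. Also $\Lambda_K(Z)$ converges almost surely to their likelihood ratio $\Lambda$, which is positive and has mean $1$. By \eqref{eqn:lr}, the pair $(L_P(\BS),\zeta(\BS))$ converges in law to $(\Lambda,Z)$. Le Cam's first and third lemmas \cite[Chapter 6]{vdV98} give mutual contiguity and the limit of $\zeta(\BH)$. Finally,
\[
\TV(\BH,\BS)=\E\big(1-L_P(\BS)\big)_+\to\E(1-\Lambda)_+=\delta_n(\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
For fixed $N-P$, the matrices $\BY(x^{(m)})$ of size $P$ are corners of those of size $P+1$. By \eqref{eqn:rep}, the distance $\TV(\BH,\BS)$ is therefore non-decreasing in $P$ when $N-P$ is held fixed. Compare with the dimension $\lfloor(N-P)\gamma/(1-\gamma)\rfloor$ for $\gamma\in(0,1)$. By Theorem~\ref{thm:main}, if $P/N\to0$ then $\limsup\TV(\BH,\BS)\leq\delta_n(\gamma)$, and if $P/N\to1$ then $\liminf\TV(\BH,\BS)\geq\delta_n(\gamma)$.

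As $\gamma\to0$, Pinsker's inequality gives $\delta_n(\gamma)^2\leq\sum_k(v_k-1)^2\to0$. As $\gamma\to1$, each $v_k$ tends to $n$, so for every $K$
\[
\liminf_{\gamma\to1}\delta_n(\gamma)\geq\TV\big(\mathrm N(0,n)^{\otimes K},\mathrm N(0,1)^{\otimes K}\big),
\]
and the right side tends to $1$ with $K$. This proves that both conditions are sufficient. Their necessity follows by passing to subsequences along which $P/N$ converges, since $0<\delta_n(\gamma)<1$ on $(0,1)$.
\end{proof}

\section{Coupling for a General Covariance Matrix}
\label{sec:coupling}

The positive semidefinite order is preserved by $\BZ\mapsto\BSigma^{1/2}\BZ\BSigma^{1/2}$, so it is enough to construct the coupling for $\BSigma=\Id$. In the last section we reweighted the law of $x^{(1)}$. Here we move its points instead.

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Take $x^{(1)}$ and $x^{(n)}$ independent, and fix $\eta>0$. By Lemma~\ref{lem:tight}, the difference $D^{(n)}-D^{(1)}$ is tight in $\cB$. Continuous compactly supported functions are dense in $\cB$. So there is a finite set $\mathcal F$ of such functions, not depending on $P$, and a measurable choice $f\in\mathcal F$, depending on the two sequences, with
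\[
\Prob\big(\|D^{(n)}-D^{(1)}-f\|_\cB\leq\eta\big)\geq1-\eta.
\]
Define
\[
x_j':=x_j^{(1)}\exp\big(-2f(j/\lambda)/\lambda\big).
\]
Then $D_{x'}-D_{x^{(1)}}-f\to0$ in $L^2$, uniformly over $f\in\mathcal F$. By the bound in Lemma~\ref{lem:tight}, the sequence $x'$ is regular with probability tending to one. Lemma~\ref{lem:key} gives
\[
\TV\big(\BY(x'),\BY(x^{(n)})\big)\leq C\eta+o(1).
\]
On the other hand, if $A_0=2\max_{f\in\mathcal F}\sup|f|$ and the same vectors $g_j$ are used for both matrices, then
\[
e^{-A_0/\lambda}\,\BY(x^{(1)})\preceq\BY(x')\preceq e^{A_0/\lambda}\,\BY(x^{(1)}).
\]
Choose $\eta$ with $C\eta<\epsilon$, and combine this coupling with a maximal coupling of $\BY(x')$ and $\BY(x^{(n)})$. Inversion reverses the order and $P/\lambda$ is bounded, so \eqref{eqn:rep} gives the first assertion.

Suppose that the assertion held with $A$ replaced by a sequence tending to $0$. Up to an additive constant, $\zeta_1(\BZ)$ is a bounded multiple of $\Tr\BZ^{-1}$, and $P^{-1}\Tr\BS^{-1}$ is bounded in probability. So $\zeta_1(\BH)-\zeta_1(\BS)$ would be $o(1)$ on an event of probability at least $1-\epsilon-o(1)$. By Theorems~\ref{thm:main} and~\ref{thm:clt}, this forces $\TV(\mathrm N(0,v_1),\mathrm N(0,1))\leq\epsilon$, which fails for small $\epsilon$.
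\end{proof}

\end{document}
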